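\documentclass[a4paper,oneside,11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{example*}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}

\begin{document}
\title{Weighted scoring rules and highest density regions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study scoring rules whose region of interest is determined by the forecast itself, through its highest density regions. The shortest predictive interval with a given coverage is known to admit no strictly consistent score. We show that this obstruction disappears once the coverage ranges over an interval of levels, however short. The highest density regions at these levels have an explicit strictly consistent score, in any dimension, and no other feature of the forecast is used. Conversely, for any set of levels bounded away from zero and one, a non-trivial consistent score on $\R^d$ exists if and only if the set is somewhere dense. We also determine the price of a narrow band of levels $[a,b]$. A strictly consistent score which is translation invariant and homogeneous in the reciprocal volume exists if and only if its degree exceeds $b/(b-a)$. Further, a test of forecast skill under a translation invariant score is at most as powerful as the binomial test of $a$ against $b$, and this bound is attained.
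\end{abstract}

\section{Introduction}

Density forecasts are compared by means of proper scoring rules \citep{gr}. When only part of the outcome space matters, the comparison can be restricted to that part by a weighted scoring rule \citep{diks,granj}. \citet{hk} give a general construction of such rules, and show that they lead to optimal tests when the form of the density outside the region of interest is a nuisance. \citet{punder} extend the underlying censoring construction to general strictly proper rules. In these constructions the region may not depend on the forecast under evaluation.

\citet{hk} single out one exception. The quantile-weighted continuous ranked probability score (CRPS) of \citet{granj} assesses a forecast beyond its own quantile, and hence on a forecast-dependent region. It is obtained by mixing quantile scores over the levels of interest, which may be chosen freely. Further scores for the univariate tail are developed by \citet{flww}, while \citet{resin} treats the $k$ most likely outcomes on a finite space.

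The natural counterpart of a quantile for multivariate or multimodal forecasts is the highest density region, the smallest set with a given coverage probability \citep{hyndman}. For a unimodal density on the line this is the shortest predictive interval. Here the mixing construction cannot even start. \citet{askanazi} asked for a score tailored to the shortest interval, and \citet{fk}, \citet{ffhr} and \citet{bg} showed that, on rich classes of distributions, there is no strictly consistent one. Losses which add a size penalty to the indicator of non-coverage \citep{chr,hartigan,meng} do select level sets of the density, but do not prescribe their coverage. Integrating them over all density thresholds, as in \citet{meng} and \citet{bach}, gives scores for the entire density. \citet{braun} work with a window of coverage levels, but in a bi-level procedure with separately fitted quantiles rather than with a single expected score.

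In this paper we determine which sets of coverage levels can be scored. Our main result is a dichotomy. If the levels fill an interval, however short, the corresponding highest density regions have a strictly consistent score. This gives an analogue of the quantile-weighted CRPS on general sample spaces. If the levels are nowhere dense, and bounded away from zero and one, then every consistent score on $\R^d$ ignores the forecast altogether. This covers all finite sets of levels, but also sets of Lebesgue measure close to one. For a band of levels we further obtain the exact range of homogeneity degrees which a score can have, and a sharp bound on the power of the associated tests.

Section \ref{sec:scores} constructs the scores, and Section \ref{sec:limits} contains the converse results. Hypothesis testing is the subject of Section \ref{sec:testing}. A discussion follows in Section \ref{sec:discuss}, and all proofs are collected in Section \ref{sec:proofs}.

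\section{Scoring rules for highest density regions}\label{sec:scores}

Let $(\cX,\cF,\mu)$ be an atomless $\sigma$-finite measure space, and call $|A|=\mu(A)$ the volume of $A$. Let $\cP$ be a class of bounded probability densities w.r.t.~$\mu$. The measures with densities $p,q$ are denoted by $P,Q$. For $u\in(0,1)$ put
\[ s_p(u)=\inf\{|A|:\ P(A)\ge u\}. \]
We call $A$ a {\sl $u$-region} of $p$ if $P(A)=u$ and $|A|=s_p(u)$. By the Neyman-Pearson lemma, the $u$-regions are exactly the sets for which
\begin{equation}\label{eq:np}
\int_A p\,d\mu=u\qquad\text{and}\qquad \{p>c\}\subset A\subset\{p\ge c\}\quad\text{a.e.~for some } c>0 .
\end{equation}
They exist and can be chosen increasing in $u$. The function $s_p$ is convex and strictly increasing with $s_p(0+)=0$, and $c=1/s_p'(u-)$ is a valid threshold in \eqref{eq:np}. In particular, $s_p(u)/u$ is nondecreasing and at least $1/\|p\|_\infty$.

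Fix a nonempty set of levels $U\subset(0,1)$. An increasing family of sets $\bA=(A_u)_{u\in U}$ is {\sl correct} for $p$ if each $A_u$ is a $u$-region of $p$. A {\sl report} is a family which is correct for some $p\in\cP$, and $\cA_U$ denotes the set of reports. A {\sl score} is a map $S:\cA_U\times\cX\to\R$ for which $S(\bA,q)=\int S(\bA,x)\,q(x)\,d\mu(x)$ exists and is finite for all $q\in\cP$. Scores are losses. As in \citet{gneiting} and \citet{bg}, $S$ is {\sl consistent} if
\begin{equation}\label{eq:cons}
S(\bA,q)\le S(\bB,q)\qquad\text{for all } q\in\cP,\ \text{all $\bA$ correct for $q$, and all } \bB\in\cA_U .
\end{equation}
It is {\sl strictly consistent} if, in addition, equality implies that $\bB$ is correct for $q$. It is {\sl trivial} if $S(\bA,\cdot)=S(\bB,\cdot)$ a.e.~for all reports $\bA,\bB$.

We start with a loss for a single set. For a band $I=[a,b]$ with $0<a<b<1$, let
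\begin{equation}\label{eq:elem}
\beta_I=\frac{b}{b-a},\qquad T_I(A,x)=\frac{a-1_A(x)}{|A|^{\beta_I}},\qquad 0<|A|<\infty .
\end{equation}

\begin{prop}\label{prop:elem}
For every bounded density $q$ there is a level $u_I(q)\in(a,b]$ such that the minimizers of $T_I(A,q)$ among all sets $A$ are exactly the $u_I(q)$-regions of $q$. This level is the unique maximizer of $(u-a)/s_q(u)^{\beta_I}$ over $u\in I$.
\end{prop}

Thus a fixed loss can force a region of minimal volume whose coverage lies in a prescribed band, whatever the distribution. Applied to conditional densities given covariates, it yields a Bayes rule with conditional coverage in $(a,b]$.

\begin{example*}
For $I=[0.8,0.9]$ the loss is $(0.8-1_A(x))/|A|^9$. On the real line the optimal set has coverage $0.9$ for uniform distributions, about $0.846$ for normal distributions, and about $0.833$ for exponential distributions. \hfill $\diamond$
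\end{example*}

We now mix these losses, in the spirit of \citet{granj} and \citet{ehm}, but over bands instead of levels. Let $V$ be the interior of the closure of $U$, and suppose that $V\neq\emptyset$. If $\bA$ is correct for $p$ and $v\in V\setminus U$, then $A_v=\bigcup_{u\in U,\,u<v}A_u$ is a $v$-region of $p$. For a band $I=[a,b]$ contained in $U\cup V$, let $A_I$ be the set $A_u$, $u\in I$, which maximizes $(u-a)/|A_u|^{\beta_I}$. It is computed from the report alone, and it equals $A_{u_I(p)}$. Enumerate the bands in $V$ with rational endpoints as $I_j=[a_j,b_j]$, $j\ge1$, and define
\begin{equation}\label{eq:mix}
S_U(\bA,x)=\sum_{j\ge1}2^{-j}\,(a_j/j)^{\beta_{I_j}}\;T_{I_j}(A_{I_j},x).
\end{equation}

\begin{theorem}\label{th:exist}
The score $S_U$ is bounded in $x$ for each report, and it is consistent. If a report $\bB$ minimizes $S_U(\cdot,q)$, then $B_u$ is a $u$-region of $q$ for every $u\in U\cap\overline V$. In particular, $S_U$ is strictly consistent whenever $U$ is open or is an interval of positive length.
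\end{theorem}

The score uses only the volumes of the reported regions and the information which of them cover the observation.

\begin{example*}
If $\cP$ consists of unimodal densities on $\R$, we may restrict reports to families of intervals. The correct ones are then the families of shortest intervals. By Theorem \ref{th:exist}, the shortest intervals with coverage between $0.9-\varepsilon$ and $0.9+\varepsilon$ have a strictly consistent score for every $\varepsilon\in(0,0.1)$. \hfill $\diamond$
\end{example*}

To obtain a weighted scoring rule for density forecasts, let $U$ be an interval of positive length. Choose a correct report $\bA(p)$ for each $p\in\cP$, and put
\[ C(p)=\bigcap_{u\in U}A_u(p),\qquad W(p)=\bigcup_{u\in U}A_u(p)\setminus C(p). \]
Apart from the breaking of ties, $\bA(p)$ is determined by the set $C(p)$ and the restriction of $p$ to $W(p)$. The rule below is therefore localizing, and the next result says that it is strictly locally proper in the sense of \citet{hk}, on the forecast-dependent region $W(p)$.

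\begin{prop}\label{prop:local}
The scoring rule $S(p,x)=S_U(\bA(p),x)$ is proper, and $S(p,q)=S(q,q)$ implies that $p=q$ a.e.~on $W(p)$.
\end{prop}

For $U=(0,b]$ the forecast is assessed on its own highest density region of coverage $b$. For $U=[a,1)$ it is assessed on its own least likely outcomes, of total probability $1-a$, which is a multivariate notion of a tail.

\section{Admissible levels and degrees of homogeneity}\label{sec:limits}

From now on $\cX=\R^d$, $\mu$ is Lebesgue measure, and $\cP$ is the class of bounded densities with bounded support. By restriction, the non-existence of a strictly consistent score carries over to every larger class. We assume that
\[ 0<a=\inf U\le b=\sup U<1, \]
and write $\bar A=\bigcup_{u\in U}A_u$. If $\bA$ is correct for $p$, then $\bar A$ is a $b$-region of $p$.

The first result shows that the censoring mechanism of \citet{hk} is forced here. In contrast to the interval score of \citet{winkler}, a consistent score cannot penalize a report by the distance at which it misses the observation.

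\begin{prop}\label{prop:censor}
For every consistent score $S$ there is a locally integrable function $h$ such that, for each report $\bA$, the function $S(\bA,\cdot)-h$ is a.e.~constant outside $\bar A$.
\end{prop}

The following dichotomy makes no invariance or continuity assumption on the score.

\begin{theorem}\label{th:dich}
There is a non-trivial consistent score if and only if the closure of $U$ contains an interval of positive length. In particular, no strictly consistent score exists if $U$ is nowhere dense.
\end{theorem}

\begin{example*}
Quantiles can be scored at any finite set of levels. For highest density regions, Theorem \ref{th:dich} shows that no finite set of levels will do. Neither will a nowhere dense compact subset of $(0,1)$ of Lebesgue measure $0.99$. On the other hand, the rational levels in an arbitrarily short interval admit a strictly consistent score by Theorem \ref{th:exist}. \hfill $\diamond$
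\end{example*}

Next we ask how a score can depend on the unit of measurement. We call $S$ {\sl translation invariant} if $S(\bA+z,x+z)=S(\bA,x)$ for all $z\in\R^d$. We call it {\sl homogeneous of degree} $\beta\in\R$ if for each $\lambda>0$ there is a constant $k_\lambda$ with
\[ S(\lambda\bA,\lambda x)=\lambda^{-d\beta}\,S(\bA,x)+k_\lambda\qquad\text{for all }\bA,\ x. \]
\citet{bg} use requirements of this kind to characterize the interval score.

\begin{theorem}\label{th:degree}
Let $U=[a,b]$ with $a<b$, and consider translation invariant scores which are homogeneous of degree $\beta$.

1. This class contains a non-trivial consistent score if and only if $\beta\ge b/(b-a)$.

2. It contains a strictly consistent score if and only if $\beta>b/(b-a)$.

In both cases the score can be chosen to depend only on the volumes $|A_u|$ and the indicators $1_{A_u}(x)$.
\end{theorem}

\begin{example*}
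On the real line, the CRPS and the interval score scale with degree $-1$, the logarithmic score with degree $0$, and the quadratic score with degree $1$. None of these degrees is possible for any band. The degree of the loss \eqref{eq:elem} is the smallest possible one, and for $U=[0.8,0.9]$ strict consistency requires a degree above $9$. \hfill $\diamond$
\end{example*}

\section{Relation to hypothesis testing}\label{sec:testing}

Let $U=[a,b]$ with $a<b$, and let $S$ be consistent and translation invariant. Call a report {\sl flat} of height $c$ if $|A_u|=u/c$ for all $u\in U$. The flat reports are those of uniform densities. We shall see that as $c\to0$ their scores converge to a constant $h_0$, which is the score of a forecast carrying no information.

Fix a report $\bA$, and let $X_1,\dots,X_n$ be independent with density $q\in\cP$. As in \citet{hk}, we consider a stylized one-sided version of the comparison of \citet{dm}, here against the uninformative benchmark:
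\begin{equation}\label{eq:test}
H_0:\ S(\bA,q)\ge h_0\qquad\text{vs.}\qquad H_1:\ \bA\text{ is correct for }q .
\end{equation}
For $\alpha\in(0,1)$ and $u>a$, let $\pi_n(u)$ be the power of the level-$\alpha$ Neyman-Pearson test of the binomial distribution $\mathrm{Bin}(n,a)$ against $\mathrm{Bin}(n,u)$.

\begin{theorem}\label{th:test}
1. There is a constant $h_0$ such that the essential supremum of $|S(\bB,\cdot)-h_0|$ tends to zero as the height of the flat report $\bB$ tends to zero.

2. Every level-$\alpha$ test for \eqref{eq:test} has power at most $\pi_n(b)$ at every $q$ in $H_1$.

3. For the score $S(\bA,x)=T_U(A_U,x)$ we have $h_0=0$, and the level-$\alpha$ test which rejects for small values of $\sum_k S(\bA,X_k)$, randomized at the boundary, is uniformly most powerful. Its power is constant on $H_1$, and it equals $\pi_n(b)$ if $\bA$ is flat.
\end{theorem}

For a narrow band, the number of observations needed to establish the skill of a correct forecast is therefore at least of order $b(1-b)/(b-a)^2$. As the band shrinks to a point the bound on the power tends to $\alpha$, in line with Theorem \ref{th:dich}.

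\section{Discussion and conclusions}\label{sec:discuss}

Highest density regions can be evaluated by a consistent score without access to the rest of the forecast, provided that they are reported over an interval of levels. The known impossibility for a single level extends to nowhere dense sets of levels, but no further. Narrow bands have a cost, since homogeneous scores must then react strongly to the volume. When forecast cases differ in scale, the sharpest cases will dominate an average of such scores. It is then advisable to use a wide band, or to standardize $\mu$ case by case in a way that does not depend on the competing forecasts.

Two questions are not settled here. First, if $U$ has an interval part as well as a nowhere dense part, Theorem \ref{th:exist} identifies the regions on the former, but we do not determine whether the remaining ones can be identified too. Second, the converse results use unbounded space and densities with flat pieces, and we make no claim about their validity for smaller classes of densities.

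\section{Proofs}\label{sec:proofs}

\begin{proof}[{\sl Proof of Proposition \ref{prop:elem}}]
Write $\beta=\beta_I>1$ and $s=s_q$, and put $s(1)=s(1-)\le\infty$. If $Q(A)\le a$, then $-T_I(A,q)\le0$. If $Q(A)=u>a$, then
\[ -T_I(A,q)\le g(u):=\frac{u-a}{s(u)^\beta}=\frac{u-a}{u^\beta}\,\Big(\frac{u}{s(u)}\Big)^{\beta}, \]
with equality if and only if $|A|=s(u)$. The first factor on the right is strictly decreasing for $u\ge a\beta/(\beta-1)=b$, and the second is nonincreasing. Hence $g(u)<g(b)$ for $u>b$, and $g$ attains its maximum $M>0$ in $(a,b]$. The function $M^{1/\beta}s(u)-(u-a)^{1/\beta}$ is nonnegative and strictly convex on $I$, so it has only one zero. Thus the maximizer is unique.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:exist}}]
Let $\bB$ be correct for $p$. Since $|B_{I_j}|\ge a_j/\|p\|_\infty$, the $j$-th term of $S_U(\bB,x)$ is bounded in absolute value by $2^{-j}(\|p\|_\infty/j)^{\beta_{I_j}}$. So the series converges uniformly in $x$. By Proposition \ref{prop:elem}, a report which is correct for $q$ minimizes the expectation of every term, which gives consistency.

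If $\bB$ is a minimizer as well, then each $B_{I_j}$ is a $u_{I_j}(q)$-region of $q$. Given $u\in U\cap\overline V$, choose a sequence of bands $I_j$ whose endpoints both tend to $u$. Along this sequence $u_{I_j}(p)\to u$ and $u_{I_j}(q)\to u$. As the regions are nested, the symmetric difference of $B_u$ and $B_{I_j}$ has volume $|s_p(u)-s_p(u_{I_j}(p))|\to0$. Therefore
\[ Q(B_u)=\lim u_{I_j}(q)=u,\qquad |B_u|=\lim s_q\big(u_{I_j}(q)\big)=s_q(u). \qedhere \]
\end{proof}

\begin{proof}[{\sl Proof of Proposition \ref{prop:local}}]
By Theorem \ref{th:exist} the rule is proper, and equality implies that $\bA=\bA(p)$ is correct for $q$. Then $s_p=s_q$ on $U$, so in the interior of $U$ both densities have the same threshold $c(u)=1/s_p'(u-)$. For interior levels $u<v$, both $p$ and $q$ lie a.e.~between $c(v)$ and $c(u)$ on $A_v\setminus A_u$. For a partition $u=u_0<\dots<u_m=v$ we obtain
\[ \int_{A_v\setminus A_u}|p-q|\,d\mu\le\big(c(u)-c(v)\big)\,\max_i\big(s_p(u_i)-s_p(u_{i-1})\big), \]
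which tends to zero with the mesh. The sets $A_v\setminus A_u$ exhaust $W(p)$ up to a null set.
\end{proof}

In the rest of this section we work in the setting of Section \ref{sec:limits}. We shall use the following consequence of \eqref{eq:np}. If $\bA$ is correct for $p$, then the essential infimum of $p$ on $\bar A$ is positive, and $\bA$ remains correct if $p$ is changed outside $\bar A$ to values which do not exceed this infimum.

\begin{proof}[{\sl Proof of Proposition \ref{prop:censor}}]
We first show that for any two reports $\bA,\bB$,
\begin{equation}\label{eq:diff}
S(\bA,\cdot)-S(\bB,\cdot)\quad\text{is a.e.~constant outside }\bar A\cup\bar B .
\end{equation}
Let $E,F$ be disjoint bounded sets of equal positive volume outside $\bar A\cup\bar B$. Take a large ball $K$ which contains all four sets up to null sets, and put $\eta=(1-b)/(4|K|)$. By the remark above, if $K$ is large enough, then $\bA$ and $\bB$ are correct for densities $p_0$ and $p_1$, respectively, which vanish outside $K$ and equal $\eta$ on $E\cup F$. Let
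\[ q_{\tau,t}=(1-\tau)p_0+\tau p_1+t\,(1_E-1_F),\qquad \tau\in[0,1],\ |t|\le\eta. \]
Under $q_{\tau,t}$ the set $\{q_{\tau,t}\le2\eta\}$ has probability at most $2\eta|K|<1-b$. So the density exceeds $2\eta$ on every $b$-region, and the correct reports do not depend on $t$.

The minimal expected score $H(\tau,t)$ under $q_{\tau,t}$ is thus of the form $H(\tau,0)+t\,k(\tau)$. As a finite infimum of affine functions, $H$ is concave, and it is continuous in $\tau\in[0,1]$ for each $t$. After mollification in $\tau$ its Hessian is negative semidefinite with vanishing $(t,t)$-entry, so the mixed derivative vanishes. Hence $k$ is constant on $(0,1)$, and by continuity $k(0)=k(1)$. This says that $S(\bA,\cdot)-S(\bB,\cdot)$ has the same integral over $E$ and over $F$, and \eqref{eq:diff} follows.

Now fix reports $\bB^1,\bB^2$ with $\bar B^1\cap\bar B^2=\emptyset$. By \eqref{eq:diff} there is a function $h$ which differs from $S(\bB^i,\cdot)$ by a constant a.e.~outside $\bar B^i$, for both $i=1,2$. For any $\bA$, the function $S(\bA,\cdot)-h$ is then a.e.~constant outside $\bar A\cup\bar B^1$ and outside $\bar A\cup\bar B^2$. These two complements overlap in a set of positive volume, and together they cover the complement of $\bar A$.
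\end{proof}

For the converse results we pass from a consistent score $S$ to a convex functional, as in the representation of proper scoring rules in \citet{gr}. By Proposition \ref{prop:censor},
\[ h(x)-S(\bA,x)=\kappa(\bA)+\psi(\bA,x)\quad\text{a.e.},\qquad \psi(\bA,\cdot)=0\ \text{ outside }\bar A, \]
where $\kappa(\bA)$ is a constant and $\psi(\bA,\cdot)$ is integrable. Let $\cR$ be the set of bounded functions $r\ge0$ with bounded support and mass $\int r\le1$. For $r\in\cR$ put
\[ L(\bA,r)=\kappa(\bA)+\int\psi(\bA,x)\,r(x)\,dx,\qquad G(r)=\sup_{\bA\in\cA_U}L(\bA,r). \]
Then $G$ is convex, and $L(\bA,q)=\int hq-S(\bA,q)$ for densities $q$. If $\int r>b$, we define correctness of a report for $r$ by \eqref{eq:np}.

\begin{lemma}\label{lem:G}
1. If $\int r>b$, the reports which are correct for $r$ maximize $L(\cdot,r)$. If $S$ is strictly consistent, no other report does.

2. There is a nondecreasing convex function $f:(0,\infty)\to\R$ such that $G(c1_B)=f(c)$ for all bounded $B$ with $b<c|B|\le1$, and $G(r)\le f(c)$ whenever $r\le c$. After adding a constant to $h$, which we do from now on, $f(0+)=0$.

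3. If $\bA$ is flat of height $c$, then $\psi(\bA,\cdot)\ge0$ a.e., the number $\gamma=\int\psi(\bA,x)\,dx$ is a subgradient of $f$ at $c$, and $\kappa(\bA)=f(c)-c\gamma$.

4. If $f\equiv0$, then $S$ is trivial.
\end{lemma}

\begin{proof}[{\sl Proof of Lemma \ref{lem:G}}]
Ad 1. Let $\bA$ be correct for $r$, and let $\bB$ be arbitrary. Complete $r$ to a density $q$ by adding the missing mass outside $\bar B\cup\{r>0\}$, at so small a height that $\bA$ is correct for $q$. This changes neither $L(\bA,\cdot)$ nor $L(\bB,\cdot)$, so \eqref{eq:cons} applies. If $\bB$ is correct for $q$, it is correct for $r$, since $r\le q$ with equality on $\bar B$.

Ad 2. Let $B,B'$ be two sets as in the statement. If $|B\cap B'|\ge b/c$, a flat report of height $c$ inside $B\cap B'$ is correct for both $c1_B$ and $c1_{B'}$, and gives the same value of $L$. Any two such sets are connected by a finite chain of steps of this kind: enlarge both to volume $1/c$, and exchange pieces of volume at most $(1-b)/c$. So $f$ is well defined. Since $c\mapsto c1_B$ is linear, $f$ is locally convex and hence convex.

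Given $r\le c$ and a report $\bA$, complete $r$ to a density $q\le c$ by adding mass outside $\bar A$. Let $B$ be a subset of $\{q>0\}$ of volume $1/c$ on which $\psi(\bA,\cdot)$ is largest. Then $L(\bA,r)=L(\bA,q)\le L(\bA,c1_B)\le f(c)$. In particular $f$ is nondecreasing, and by convexity $f(0+)$ is finite.

Ad 3. By 2., $\kappa(\bA)+c'\gamma=L(\bA,c'1_{\bar A})\le f(c')$ for $c'\le c/b$, with equality at $c'=c$. Also $L(\bA,c1_{\bar A\setminus D})\le f(c)=L(\bA,c1_{\bar A})$ for every measurable $D$, so that $\psi(\bA,\cdot)\ge0$ a.e.

Ad 4. By 2.~we have $G\le0$, so $\kappa(\bA)+\psi(\bA,\cdot)\le0$ a.e.~for every $\bA$. By 3., flat reports have $L\equiv0$, so $G\equiv0$. If $\bA$ is correct for the density $q$, then $L(\bA,q)=0$, and $\kappa(\bA)+\psi(\bA,\cdot)$ vanishes a.e.~on $\{q>0\}$. This set contains $\bar A$, and a part of its complement of positive volume. Hence $S(\bA,\cdot)=h$ a.e.
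\end{proof}

In the next lemma, $F(c,k)$ is a symmetrized value of $G$ at a density which has height $c$ on $k$ cubes, and whose remaining mass is spread infinitely thinly.

\begin{lemma}\label{lem:F}
For each $\delta>0$ there are numbers $F(c,k)$, defined for $c>0$ and integers $k\ge0$ with $ck\delta<1$, which have the following properties.

1. $F(\cdot,k)$ is convex and $0\le F(c,k)\le f(c)$. Further, $F(c,0)=0$, and $F(c,k)=f(c)$ if $ck\delta>b$.

2. If $k<l$, $cl\delta<1$ and $[ck\delta,cl\delta]\cap\overline U=\emptyset$, then $F(c,k)=F(c,l)$.
\end{lemma}

\begin{proof}[{\sl Proof of Lemma \ref{lem:F}}]
Take disjoint cubes $C_1,C_2,\dots$ of volume $\delta$. Let $z$ be a finite list of nonnegative heights with mass $\delta\sum z_i=1$. Pad it with zeros to length $n$, and put
\[ \Gamma_n(z)=\frac1{n!}\sum_{\sigma}G\Big(\sum_{i=1}^n z_{\sigma(i)}1_{C_i}\Big),\qquad \Gamma(z)=\limsup_{n\to\infty}\Gamma_n(z), \]
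where $\sigma$ runs over all permutations. The function $\Gamma$ is symmetric and convex. By convexity of $G$ and Lemma \ref{lem:G}, 2., we have $0\le f(1/(n\delta))\le\Gamma_n(z)\le f(\max z)$. If the entries equal to $\max z$ have mass greater than $b$, then a flat report on their cubes is correct, and $\Gamma(z)=f(\max z)$.

Write $c^{(k)}$ for $k$ entries equal to $c$, and consider the lists $(c^{(k)},w)$, where $w$ has mass $1-ck\delta$. If $\max w$ is at most the smallest positive entry of $w'$, then $w$ is majorized by $w'$. It is thus a convex combination of permutations of $w'$, padded with zeros \citep[Chapter 2]{moa}, and $\Gamma(c^{(k)},w)\le\Gamma(c^{(k)},w')$. Consequently the limit
\[ F(c,k)=\lim_{\max w\to0}\Gamma(c^{(k)},w) \]
exists.

Ad 1. If $w$ consists of $m$ equal entries, then $(c^{(k)},w)$ is affine in $c$. Letting $m\to\infty$ shows that $F(\cdot,k)$ is convex. The other claims follow from the properties of $\Gamma$.

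Ad 2. Choose $g\in(cl\delta,1)$ with $[ck\delta,g]\cap\overline U=\emptyset$. For large $m$, let $y$ consist of $m$ equal entries of total mass $g-ck\delta$. Let $y'$ consist of $c^{(l-k)}$ and $m-l+k$ equal entries of total mass $g-cl\delta$. Both lists have the same length and mass, and all their entries are at most $c$. Let $w$ have mass $1-g$ and entries smaller than all those of $y$ and $y'$.

Place $c^{(k)}$ and $w$ on given cubes, and reserve $m$ further cubes for $y$ or $y'$. A single report is correct for all arrangements of $y$ and of $y'$ on the reserved cubes. Indeed, at levels below $ck\delta$ we take subsets of the first $k$ cubes. At levels above $g$ we take these $k$ cubes, all reserved cubes, and the highest part of $w$. There are no levels in between. On all these arrangements $G$ is therefore given by one affine function. The arrangements of $y$ and those of $y'$ have the same mean, so $\Gamma_n(c^{(k)},y,w)=\Gamma_n(c^{(k)},y',w)$. Now let $n\to\infty$ and then $m\to\infty$.
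\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:dich}}]
If $\overline U$ contains an interval of positive length, then $U\cap V\ne\emptyset$, and $S_U$ is consistent and non-trivial by Theorem \ref{th:exist}. Conversely, let $U$ be nowhere dense and let $S$ be consistent. By Lemma \ref{lem:G}, 4., it suffices to show that $f\equiv0$.

Fix $c_0>0$ and $\varepsilon\in(0,a/2)$. Choose points $a/2\le g_0<\dots<g_J<1$ outside $\overline U$ with $g_0<a$, $g_J>b$ and $g_{j+1}-g_j\le\varepsilon$. Take $\omega>0$ so small that the intervals $[g_j-\omega,g_j+\omega]$ are disjoint and lie in $(0,1)\setminus\overline U$. Apply Lemma \ref{lem:F} with $\delta<\omega/(3c_0)$, and for $c\in(0,3c_0)$ define
\[ \varphi_j(c)=F(c,k),\qquad\text{where $k$ is any integer with } |ck\delta-g_j|<\omega. \]
Such a $k$ exists since $c\delta<\omega$, and the value does not depend on it by Lemma \ref{lem:F}, 2. The same $k$ can be used in a neighbourhood of $c$, so $\varphi_j$ is convex. Moreover $0\le\varphi_j\le f$, $\varphi_0=0$ and $\varphi_J=f$.

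Fix $j<J$, write $\varphi=\varphi_{j+1}$ with right derivative $\varphi'$, and put $\Delta_j=2c_0(g_{j+1}-g_j)/a\le c_0$. Given $c\in(0,c_0]$, choose $k$ with $g_j\le ck\delta<g_j+\omega$, and let $c'=g_{j+1}/(k\delta)$. Then $c<c'\le c+\Delta_j$. The convex function $F(\cdot,k)$ takes the value $\varphi_j(c)$ at $c$ and agrees with $\varphi$ near $c'$. Together with the convexity of $\varphi$ this gives
\[ \varphi_j(c)\ge\varphi(c')-(c'-c)\,\varphi'(c')\ge\varphi(c)-(c'-c)\big(\varphi'(c')-\varphi'(c)\big). \]
Hence
\[ \varphi_{j+1}(c)-\varphi_j(c)\le\Delta_j\big(\varphi'(c+\Delta_j)-\varphi'(c)\big). \]
We integrate over $c$. Since $\varphi$ is convex, $0\le\varphi\le f$ and $\varphi(0+)=0$, we find that
\[ \int_0^{c_0}(\varphi_{j+1}-\varphi_j)\,dc\le\Delta_j\big(\varphi(c_0+\Delta_j)-\varphi(c_0)\big)\le\Delta_j^2\,\frac{f(2c_0)}{c_0}. \]
Summing over $j$ yields
\[ \int_0^{c_0}f(c)\,dc\le\frac{4c_0\,f(2c_0)}{a^2}\,\varepsilon. \]
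As $\varepsilon$ and $c_0$ are arbitrary, $f\equiv0$.
\end{proof}

\begin{lemma}\label{lem:trans}
If $S$ is translation invariant, then $h$ is a.e.~equal to a constant $h_0$, and $G(r)\le0$ for all $r\in\cR$ with $\int r\le a$.
\end{lemma}

\begin{proof}[{\sl Proof of Lemma \ref{lem:trans}}]
The minimal expected score under a uniform density $c1_B$ is $c\int_Bh-f(c)$, and it does not change when $B$ is translated. So $h(\cdot+z)=h$ a.e.~for each $z$, and $h$ is a.e.~constant. It follows that $G$ is translation invariant.

Let $0<m=\int r<a$. Take translates $r_1,\dots,r_n$ of $r$ with disjoint supports, and let $E$ be the union of these supports. For a ball $K\supset E$ put $q_i=r_i+(1-m)1_K/|K|$. If $K$ is large, all $q_i$ give $E$ the same probability, which is less than $a$. A report whose sets consist of $E$ and suitable subsets of $K\setminus E$ is then correct for all $q_i$, and for their mean $\bar q$. Hence
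\[ \frac1n\sum_{i=1}^nG(q_i)=G(\bar q)\le f\big(\|r\|_\infty/n+1/|K|\big). \]
As $K$ grows, $L(\bA,q_i)\to L(\bA,r_i)$ for each $\bA$, so $\liminf G(q_i)\ge G(r_i)=G(r)$. Thus $G(r)\le f(\|r\|_\infty/n)$, which tends to zero as $n\to\infty$. The cases $m=0$ and $m=a$ follow since $L(\bA,\lambda r)$ is continuous in $\lambda$.
\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:degree}}]
Write $\beta_U=b/(b-a)$.

{\sl Necessity.} Let $S$ be non-trivial, consistent, translation invariant and homogeneous of degree $\beta$. The minimal expected score under a uniform density of height $c$ is $h_0-f(c)$. Homogeneity therefore gives $f(tc)-f(t)=t^\beta(f(c)-f(1))$ for all $t,c>0$. Taking the right derivative at $c=1$ we get $f'(t)=f'(1)\,t^{\beta-1}$. Since $f(0+)=0$ and $f\not\equiv0$, it follows that $\beta>0$ and $f(c)=f(1)\,c^\beta$ with $f(1)>0$.

Let $\bA$ be correct for a uniform density $c1_B$, and let $r=(ac/b)1_{\bar A}$, which has mass $a$. By Lemma \ref{lem:G}, 3., and Lemma \ref{lem:trans},
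\[ 0\ge G(r)\ge L(\bA,r)=f(c)-(1-a/b)\,c\,f'(c)=(1-\beta/\beta_U)\,f(c). \]
Hence $\beta\ge\beta_U$. If $\beta=\beta_U$, then $\bA$ maximizes $L$ at $r$ as well as at $c1_B$, and so at $r_\tau=(1-\tau)c1_B+\tau r$. For small $\tau>0$ the mass of $r_\tau$ exceeds $b$, but its integral over $\bar A$ is less than $b$. So $\bA$ is not correct for $r_\tau$, and by Lemma \ref{lem:G}, 1., $S$ is not strictly consistent.

{\sl Sufficiency.} For $\beta=\beta_U$, the score $T_U(A_U,x)$ is consistent and non-trivial by Proposition \ref{prop:elem}. Now let $\theta=\beta/\beta_U>1$. Enumerate as $I_j=[a_j,b_j]$ the bands with rational endpoints for which $a<a_j<b_j\le b$ and $\beta_{I_j}\ge\beta$. Put
\[ k_j=\frac{\beta_{I_j}}{\beta_U},\qquad m_j=2k_j-\theta>1,\qquad R_j=(a_j-a)^{-k_j},\qquad \varepsilon_j=\frac{\theta-1}{(m_jR_j)^2}. \]
For a band $I$ let $M_I(q)=\max_A\{-T_I(A,q)\}>0$. Since $M_U(q)\ge(a_j-a)\,s_q(a_j)^{-\beta_U}$, we have
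\begin{equation}\label{eq:ratio}
M_{I_j}(q)<s_q(a_j)^{-\beta_{I_j}}\le R_j\,M_U(q)^{k_j}.
\end{equation}
Fix $j$, and drop it from $k,m,R,\varepsilon$. On the open set $D=\{(v,w):v>0,\ 0<w<Rv^k\}$ consider
\[ \Phi(v,w)=v^\theta+\varepsilon\,w^2v^{-m}. \]
On $D$ we have $w^2v^{-m}<R^2v^\theta$. It follows that $0<\Phi_v\le\theta v^{\theta-1}$ and $0<\Phi_w\le2\varepsilon Rv^{k-m}$. The Hessian form of $\Phi$ in the direction $(\xi,\zeta)$ equals
\[ \big[\theta(\theta-1)v^{\theta-2}-\varepsilon m(m-1)w^2v^{-m-2}\big]\xi^2+2\varepsilon v^{-m}\big(\zeta-mw\xi/v\big)^2, \]
which is nonnegative on $D$ by the choice of $\varepsilon$.

Let $\bA$ be correct for $p$. The point $(v_0,w_0)=(M_U(p),M_{I_j}(p))$ is determined by $\bA$, and it lies in $D$ by \eqref{eq:ratio}. With $\Phi$ and its derivatives evaluated at this point, define
\[ S_j(\bA,x)=-\Phi+\Phi_v\,\big(T_U(A_U,x)+v_0\big)+\Phi_w\,\big(T_{I_j}(A_{I_j},x)+w_0\big). \]
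We have $\Phi\le\theta v_0^\theta$, and by \eqref{eq:ratio} the last term is at most $4(\theta-1)v_0^\theta$ in absolute value. So $S_j(\bA,x)$ is bounded uniformly in $j$ and $x$, and $S=\sum_j2^{-j}S_j$ is a score. It depends only on volumes and indicators. Multiplying all volumes by $t$ multiplies $v_0$ by $t^{-\beta_U}$, $w_0$ by $t^{-\beta_{I_j}}$, and each term of $S_j$ by $t^{-\beta}$. Hence $S$ is translation invariant and homogeneous of degree $\beta$.

To prove consistency, let $q\in\cP$ and $q_\tau=(1-\tau)p+\tau q$. The functions $v(\tau)=M_U(q_\tau)$ and $w(\tau)=M_{I_j}(q_\tau)$ are finite suprema of affine functions, so they are convex and continuous on $[0,1]$. They lie above $-T_U(A_U,q_\tau)$ and $-T_{I_j}(A_{I_j},q_\tau)$, respectively, with equality at $\tau=0$. Therefore
\begin{equation}\label{eq:slopes}
v'(0+)\ge-T_U(A_U,q)-v_0,\qquad w'(0+)\ge-T_{I_j}(A_{I_j},q)-w_0 .
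\end{equation}
The curve $(v(\tau),w(\tau))$ stays in $D$. On a small rectangle around each of its points, $\Phi$ is convex and strictly increasing in both arguments. Thus $\chi(\tau)=\Phi(v(\tau),w(\tau))$ is locally convex, and hence convex. By \eqref{eq:slopes},
\[ \chi(1)\ge\chi(0)+\chi'(0+)\ge-S_j(\bA,q). \]
For reports $\bB$ which are correct for $q$ we have $-S_j(\bB,q)=\chi(1)$. So $S_j$ is consistent.

If $S(\bA,q)=S(\bB,q)$, then equality holds above for every $j$. Then $\chi$ is affine, and both inequalities in \eqref{eq:slopes} are equalities. The function $w$ is affine too, since strict midpoint convexity of $w$ on a short interval would imply the same for $\chi$. Hence $M_{I_j}(q)=w_0+w'(0+)=-T_{I_j}(A_{I_j},q)$, so $A_{I_j}$ is a $u_{I_j}(q)$-region of $q$. Every $u\in U$ is the limit of a sequence of the bands $I_j$, and the last step in the proof of Theorem \ref{th:exist} shows that $\bA$ is correct for $q$.
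\end{proof}

\begin{proof}[{\sl Proof of Theorem \ref{th:test}}]
Ad 1. Let $h_0$ be as in Lemma \ref{lem:trans}, and let $\bB$ be flat of height $c$. Applying that lemma to $r=a1_D/|D|$ for all bounded sets $D$ of positive volume gives $\psi(\bB,\cdot)\le-\kappa(\bB)/a$ a.e. By Lemma \ref{lem:G}, 3., $\psi(\bB,\cdot)\ge0$ and $\kappa(\bB)=f(c)-c\gamma$, where the subgradient $\gamma$ stays bounded as $c\to0$. So $\kappa(\bB)\to0$, and the claim follows.

Ad 2. Given $q$ in $H_1$, we have $Q(\bar A)=b$. Consider the density
\[ q_0=\frac ab\,q\,1_{\bar A}+\frac{1-a}{1-b}\,q\,1_{\bar A^c}. \]
By Lemma \ref{lem:trans}, $h_0-S(\bA,q_0)=L(\bA,(a/b)\,q\,1_{\bar A})\le0$, so $q_0$ belongs to $H_0$. The likelihood ratio of $q$ against $q_0$ is an increasing function of the number of observations in $\bar A$. This number is $\mathrm{Bin}(n,a)$ under $q_0$ and $\mathrm{Bin}(n,b)$ under $q$, and the Neyman-Pearson lemma gives the bound.

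Ad 3. For a flat report of height $c$, the score is bounded by $(c/a)^{\beta_U}$, so $h_0=0$. The null hypothesis reads $Q(A_U)\le a$. Under $H_1$ we have $Q(A_U)=u$, where $u\in(a,b]$ is the level of $A_U$ in the report. The sum of the scores is a decreasing function of the number of observations in $A_U$. The test is thus the one-sided binomial test, which has level $\alpha$ on $H_0$ and power $\pi_n(u)$ throughout $H_1$. The argument in 2., with $A_U$ and $u$ in place of $\bar A$ and $b$, shows that no level-$\alpha$ test has larger power. For a flat report, $(u-a)/u^{\beta_U}$ is maximal at $u=b$.
\end{proof}

\end{document}
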